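# A ONE-INVARIANT PROOF OF THE MARGIN THEOREM FOR THE LOSS-SENSITIVE PERCEPTRON

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Singh-Miller and Collins proved that their loss-sensitive perceptron, started at zero on linearly separable data with a positive margin parameter, makes finitely many updates and attains an explicit fraction of the best margin. We give a simpler proof with the same constant. For a suitably scaled separator $\mathbf{W}$, the parameter vector $\bar\alpha$ satisfies $\|\bar\alpha\|^2\le\langle\mathbf{W},\bar\alpha\rangle$ throughout training. This bounds the length of $\bar\alpha$ with no prior estimate of the number of updates or of their total loss. Termination and the margin guarantee both follow at once.

***Index Terms*—** Perceptrons, Margin bounds, Reranking

## 1. INTRODUCTION

Earlier work by Singh-Miller and Collins [1] reranks the candidate transcriptions of an utterance $\mathbf{a}_i$ with a linear model:

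$$\mathbf{w}_i^*=\arg\max_{\mathbf{w}\in\mathrm{GEN}(\mathbf{a}_i)}\langle\bar\alpha,\Phi_i(\mathbf{w})\rangle$$

The vector $\bar\alpha$ is trained from zero by a perceptron that requires each optimal candidate to outscore each inferior one by $\lambda>0$ times the latter's loss. The theorem of [1] says that on separable data these requirements are eventually met, and it bounds the margin of $\bar\alpha/\|\bar\alpha\|$ from below. The substance of the theorem is therefore an upper bound on $\|\bar\alpha\|$.

The proof in [1] reaches that bound indirectly, by the method of Novikoff [2]. It estimates $\|\bar\alpha\|$ from above and from below in terms of the accumulated loss, solves for the loss, and substitutes the result back into the upper estimate.

Our contribution is to bound $\|\bar\alpha\|$ directly. We scale the separator to a vector $\mathbf{W}$ whose length is the desired bound, and check in one line that no update raises $\|\bar\alpha\|^2$ by more than it raises $\langle\mathbf{W},\bar\alpha\rangle$. Hence $\bar\alpha$ is never longer than $\mathbf{W}$. The only outside facts used are the triangle and Cauchy–Schwarz inequalities. The idea of comparing the iterates with a scaled separator goes back to Ridgway [3, 4], and Section 4 explains how our use of it differs.

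## 2. FEATURES AND LOSSES

The linguistic content of the features plays no part in the theorem. We need only the following notation from [1], for $i=1,\dots,m$:

- $\mathrm{GEN}(\mathbf{a}_i)$ is a finite list of candidates.
- $\Phi_i(\mathbf{w})$ is the feature vector of candidate $\mathbf{w}$. All feature vectors have length at most $R$.
- $\Delta_i(\mathbf{w})\ge0$ is the loss of $\mathbf{w}$.
- $G_i$ is the set of candidates with zero loss, which is required to be nonempty. $B_i$ is the set of remaining candidates.
- $s>0$ is the least loss of a candidate in any $B_i$. We assume that some $B_i$ is nonempty, since otherwise there is nothing to separate.

## 3. TRAINING: PERCEPTRON

Figure 1 restates the algorithm of [1], writing $\mathbf{z}$ for the update and $\ell$ for its loss. Admissible weights $\tau$ always exist, because one may give weight 1 to each member of a single violating pair. Our proof covers every admissible choice.

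---

**Input:** The lists, features and losses of Section 2, a number of passes $T$, and a parameter $\lambda>0$.

**Definitions:** A pair $(g,b)\in G_i\times B_i$ is *violating* if $\langle\bar\alpha,\Phi_i(g)-\Phi_i(b)\rangle<\lambda\Delta_i(b)$.

**Algorithm:** Set $\bar\alpha\leftarrow0$. In each of $T$ passes, for each $i=1,\dots,m$ that currently has a violating pair:

- Let $C_i\subseteq G_i$ and $E_i\subseteq B_i$ consist of the candidates that occur in violating pairs.
- Choose weights $\tau\ge0$, summing to 1 on each of $C_i$ and $E_i$, such that
$$\mathbf{z}=\sum_{c\in C_i}\tau(c)\Phi_i(c)-\sum_{e\in E_i}\tau(e)\Phi_i(e),\qquad \ell=\sum_{e\in E_i}\tau(e)\Delta_i(e)$$
satisfy $\langle\bar\alpha,\mathbf{z}\rangle<\lambda\ell$.
- Set $\bar\alpha\leftarrow\bar\alpha+\mathbf{z}$.

**Output:** The final vector $\bar\alpha$.

---

**Fig. 1.** The loss-sensitive perceptron of [1], where it is run with $\lambda=1$. At $\lambda=0$ it never leaves the origin, so $\bar\alpha/\|\bar\alpha\|$ is undefined.

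Suppose that a unit vector $\mathbf{U}$ and a number $\delta>0$ satisfy

$$\langle\mathbf{U},\Phi_i(g)-\Phi_i(b)\rangle\ge\delta\Delta_i(b)\qquad\forall i,\ \forall g\in G_i,\ \forall b\in B_i. \tag{1}$$

Define

$$K=2\lambda+\frac{4R^2}{s},\qquad\gamma=\frac{\lambda\delta}{K}. \tag{2}$$

The theorem of [1] is that the updates stop after finitely many passes, and that then

$$\Big\langle\frac{\bar\alpha}{\|\bar\alpha\|},\Phi_i(g)-\Phi_i(b)\Big\rangle\ge\gamma\Delta_i(b)\qquad\forall i,\ \forall g\in G_i,\ \forall b\in B_i. \tag{3}$$

The appendix contains our complete proof. It also recovers the bound $K/\delta^2$ on the total loss, which [1] obtains along the way.

## 4. DISCUSSION

We know of two other short routes to the theorem. To compare arguments rather than write-ups, we put each in its most compact form.

The first is the two-sided estimate used in [1]. If $L$ is the total loss of the updates so far, two separate inductions give

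$$\delta L\le\langle\mathbf{U},\bar\alpha\rangle,\qquad\|\bar\alpha\|^2\le KL.$$

One eliminates $\bar\alpha$ to get $L\le K/\delta^2$, and then eliminates $L$ to get $\|\bar\alpha\|\le K/\delta$. Our proof reaches the same length bound with one induction, without introducing $L$, and without either elimination.

The second adapts Ridgway's argument, which follows the squared distance from $\bar\alpha$ to a point $\rho\mathbf{U}$. For $\rho>K/(2\delta)$, each update lowers this quantity by at least $s(2\rho\delta-K)$. That proves termination, but the resulting bound $\|\bar\alpha\|\le2\rho$ is too weak for (3). At $\rho=K/(2\delta)$ the length bound is the right one, but the guaranteed decrease is zero. This route therefore needs two centers, or a family of centers and a limit.

Our invariant is equivalent to $\|\bar\alpha-\mathbf{W}/2\|\le\|\mathbf{W}\|/2$, so it describes exactly this borderline ball. The simplification is that the distance need not decrease at all. The inequality that keeps $\bar\alpha$ in the ball also shows that each update advances it at least a fixed distance in the direction of $\mathbf{W}$, which can happen only finitely often. One fixed vector and one chain of inequalities thus give both conclusions.

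Removing $L$ also removes the need for worst-case constants. Suppose that a vector $\mathbf{V}$ satisfies

$$\langle\mathbf{V},\mathbf{x}\rangle\ge2\lambda\Delta_i(b)+\|\mathbf{x}\|^2$$

for every difference $\mathbf{x}=\Phi_i(g)-\Phi_i(b)$ with $g\in G_i$ and $b\in B_i$. Averaging as in the appendix, and using convexity of the squared norm, gives $\langle\mathbf{V},\mathbf{z}\rangle\ge2\lambda\ell+\|\mathbf{z}\|^2$. The right side is at least the increase in $\|\bar\alpha\|^2$, and is also at least $2\lambda s$. The same proof then yields $\|\bar\alpha\|\le\|\mathbf{V}\|$, at most $\|\mathbf{V}\|^2/(2\lambda s)$ updates, and a final margin of at least $\lambda/\|\mathbf{V}\|$.

This can be much better than $\gamma$. Take $\lambda=1$ and two lists, each consisting of one optimal candidate and one candidate of loss 1, with differences $(1,0)$ and $(0,N)$, where $N\ge1$. Then $\delta\le1$ and $2R\ge N$, so $\gamma\le1/(N^2+2)$. The choice $\mathbf{V}=(3,\,N+2/N)$ guarantees a margin of at least $1/(N+5)$. The algorithm in fact stops at $(1,N)$, with margin $1/\sqrt{N^2+1}$.

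## 5. PREVIOUS WORK

The algorithm, the theorem and the constant $\gamma$ are due to Singh-Miller and Collins [1]. Their update builds on the multiclass algorithms of Crammer and Singer [5], and their loss-scaled margin on the work of Taskar, Guestrin and Koller [6]. The elementary facts about a single update that we verify in the appendix also appear in [1]. Our proof differs in how it combines them.

The two-sided estimate originates with Novikoff [2]. Mohri and Rostamizadeh [7] give a compact account of it, and Collins [8] carries it over to structured prediction. For the binary perceptron with margin [9], guarantees approaching half of the optimal margin are due to Krauth and Mézard [10] and Li et al. [11]. Panagiotakopoulos and Tsampouka [12, Theorem 1] obtain the binary form of $\gamma$ as one case of a family of bounds. They too use a two-sided estimate, followed by a separate calculation for the margin.

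The closest argument to ours is Ridgway's [3], presented by Block and Levin [4]. A proof of the same kind appears in Duda and Hart [9], and Bauschke and Tung [13] recently extended it to systems of convex inequalities. We owe the scaled separator to this line of work, where it serves to prove finite termination. We have not seen the margin theorem derived from the single invariant used here, although an observation this elementary may have been made before.

## 6. CONCLUSION

For separable data and $\lambda>0$, the guarantee for the loss-sensitive perceptron follows from the invariant $\|\bar\alpha\|^2\le\langle\mathbf{W},\bar\alpha\rangle$. Bounding the length of $\bar\alpha$ first turns the loss bound from a prerequisite into a by-product, and leaves the constants of [1] unchanged.

## Appendix

**Theorem** (Singh-Miller and Collins [1])**:** In the setting of Section 2, suppose that (1) holds with $\|\mathbf{U}\|=1$ and $\delta>0$. Let $\lambda>0$, and define $K$ and $\gamma$ by (2). Then, for any admissible choices of $\tau$, the algorithm in Figure 1 makes at most $K/(s\delta^2)$ updates. If $T$ exceeds this number, the output is nonzero and satisfies (3).

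**Proof:** Let $\mathbf{W}=(K/\delta)\mathbf{U}$. In any update, $\mathbf{z}$ and $\ell$ are the averages of $\Phi_i(c)-\Phi_i(e)$ and $\Delta_i(e)$ under the weights $\tau(c)\tau(e)$ on $C_i\times E_i$. Hence $\|\mathbf{z}\|\le2R$, $\ell\ge s$ and, by (1), $\langle\mathbf{W},\mathbf{z}\rangle\ge K\ell$. Since $\langle\bar\alpha,\mathbf{z}\rangle<\lambda\ell$,

$$\|\bar\alpha+\mathbf{z}\|^2-\|\bar\alpha\|^2=2\langle\bar\alpha,\mathbf{z}\rangle+\|\mathbf{z}\|^2\le2\lambda\ell+4R^2\le K\ell\le\langle\mathbf{W},\mathbf{z}\rangle. \tag{4}$$

As $\bar\alpha$ starts at zero, it follows that $\|\bar\alpha\|^2\le\langle\mathbf{W},\bar\alpha\rangle$ at all times. By Cauchy–Schwarz,

$$\|\bar\alpha\|\le\|\mathbf{W}\|=\lambda/\gamma. \tag{5}$$

So $\langle\mathbf{W},\bar\alpha\rangle$ never exceeds $\|\mathbf{W}\|^2=K^2/\delta^2$, while by (4) each update raises it by at least $K\ell$. The losses $\ell$ therefore total at most $K/\delta^2$, and there are at most $K/(s\delta^2)$ updates.

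If $T$ exceeds this number, some pass makes no update. From then on $\bar\alpha$ is fixed and no pair is violating:

$$\langle\bar\alpha,\Phi_i(g)-\Phi_i(b)\rangle\ge\lambda\Delta_i(b)>0\qquad\forall i,\ \forall g\in G_i,\ \forall b\in B_i.$$

In particular $\bar\alpha\ne0$. Dividing by $\|\bar\alpha\|$ and applying (5) gives (3). ∎
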